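# Nonuniform Sparse Recovery with Arbitrary Fusion Frames via Rescaling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that efficient nonuniform recovery in a fusion frame requires no incoherence. Consider $N$ subspaces of $\mathbb R^d$, and suppose that $\mu$ vector-valued measurements would determine all signals on a given support if that support were known. Then a structured random sign matrix with $O(\mu\ln^{15}(8Nd/\varepsilon))$ rows, drawn without knowledge of the subspaces or the support, allows any fixed such signal to be recovered to a prescribed accuracy with probability $1-\varepsilon$. The number of measurements does not depend on angles, conditioning or accuracy. The decoder runs in exact real arithmetic, in time polynomial in the dimensions and in the logarithms of a condition number and of the relative accuracy. We also construct frames with $\mu=1$ on which every convex penalty fixed in advance needs order $s$ Bernoulli measurements for some $s$-sparse signal.**

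## I. Introduction

A signal in a fusion frame has one component in each of $N$ known subspaces, and a measurement is a linear combination of these components [2]. For mutually orthogonal subspaces, one measurement determines the signal. Starting from this fact, Ayaz and Rauhut [1] showed that the number of random measurements sufficient for mixed $\ell_1/\ell_2$ recovery decreases with the coherence of the subspaces.

Linear independence, however, already makes one measurement enough. This suggests a benchmark that involves no angles: the least number of measurements needed when the support is known and the matrix may be tailored to it.

We prove that an efficient decoder meets this benchmark up to a polylogarithmic factor, for every fusion frame and every unknown support. Nothing is assumed about the inactive subspaces. Conditioning affects the running time and the tolerance to noise, but not the number of measurements. The guarantee is nonuniform, it uses a structured random sign matrix, and time is counted in exact real arithmetic.

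## II. Fusion Frames

Let $W_1,\dots,W_N$ be subspaces of $\mathbb R^d$ with orthogonal projections $P_j$. They form a fusion frame exactly when they span $\mathbb R^d$. Our recovery results require neither this property nor equal dimensions.

Write $\mathcal H=W_1\times\dots\times W_N$. For $S\subset[N]=\{1,\dots,N\}$, let $\mathcal H_S$ consist of those $\mathbf x=(x_j)\in\mathcal H$ that vanish outside $S$. A signal is $s$-sparse if it has at most $s$ nonzero components.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $P_V$ is the orthogonal projection onto $V$. A Bernoulli matrix has independent uniform entries $\pm1$. The letters $C,c$ denote positive universal constants that may change between occurrences, while numbered constants are fixed.

### A. Sparse Recovery Problem

A matrix $A\in\mathbb R^{m\times N}$ produces the measurements

$$\mathbf y=\mathbf{A_P}\mathbf x=\Big(\sum_{j=1}^N a_{ij}x_j\Big)_{i=1}^m .$$

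The decoder receives $A$, $\mathbf y$ and bases of the subspaces. In *nonuniform* recovery, $\mathbf x$ is fixed before $A$ is drawn. The usual decoder is

$$(L1)\qquad \min_{\mathbf z\in\mathcal H}\ \sum_j\|z_j\|\quad\text{subject to}\quad \mathbf{A_P}\mathbf z=\mathbf y .$$

Running time will count arithmetic operations, comparisons, exponentials and singular value decompositions, all performed exactly.

### B. Relation with Previous Work

Let $\lambda=\max_{i\ne j}\|P_iP_j\|$ and suppose that $\dim W_j=k$. Up to logarithms, $(L1)$ recovers a fixed $s$-sparse signal from $1+\lambda s$ Bernoulli measurements [1]. In [4], the term $\lambda s$ is refined to $\max_i\sum_{j\in S\setminus\{i\}}\|P_iP_j\|$. For uniform recovery, order $(\ln^2s+\lambda s)(k+\ln N)$ suffices [3]. All these bounds are at least of order $s$ when the active subspaces are close to each other, even if they are independent.

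For $k=m=1$ the problem is sparse regression with an arbitrary design. It is NP-hard in the worst case [5], and preconditioning the Lasso does not solve it in general [6]. The algorithm of [7] handles arbitrary designs when the support is uniformly random. In our setting the support is arbitrary.

Our main tool, Proposition III.2, concerns the multichannel model with random coefficients. For that model, the analysis in [8] imposes conditions on the dictionary, while classical MUSIC needs as many channels as there are active atoms (see [9]).

The proof borrows several ideas:

- The rescaling is a regularized version of Forster's transform [10] and operator scaling [11]. Forster's transform was used for subspace recovery in [12].
- The reweighting follows Clarkson [13]. Multiplicative weights and Forster's transform are combined in [14].
- Lemma IV.2 is the matrix Winnow argument [15].
- Reusing data by counting short transcripts comes from adaptive data analysis [16].
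- The dyadic search is standard in sketching [17].

The new step is a hierarchy of data blocks in which the reweighting itself limits how often each block can be needed. This is what removes the condition number from the number of measurements.

### C. Oracle Parameter

For $S\subset[N]$ define

$$m_*(S)=\min\{m\ge1:\ \mathbf{B_P}\text{ is injective on }\mathcal H_S\text{ for some }B\in\mathbb R^{m\times N}\}.$$

If $S$ splits into $\mu$ linearly independent families of subspaces, then $m_*(S)\le\mu$, as one sees by taking their indicator vectors as rows. For $|S|=s$, diagonal dominance of the Gram matrix therefore gives $m_*(S)\le1+\lambda s$. For $k$-dimensional subspaces in general position, $m_*(S)\le\lceil s/\lfloor d/k\rfloor\rceil$, whatever the value of $\lambda$.

The number $m_*(S)$ is a lower bound for every method. Suppose that some random matrix and some measurable decoder recover each signal in the unit ball of $\mathcal H_S$ within distance $\delta$, with probability $1-\varepsilon$. If $\mathbf{A_P}$ annihilates a nonzero $\mathbf z\in\mathcal H_S$, the recovered signals meet each line parallel to $\mathbf z$ in a set of diameter at most $2\delta$. Averaging over the ball gives

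$$\mathbb P(\mathbf{A_P}\text{ is injective on }\mathcal H_S)\ge1-\varepsilon-C_S\delta, \tag{1}$$

where $C_S$ depends only on $\dim\mathcal H_S$. Hence arbitrarily accurate recovery requires $m\ge m_*(S)$, even when $S$ is known.

If $m_*(S)\le\mu$, there are a number $\kappa\ge1$ and a matrix $B\in\mathbb R^{\mu\times N}$ with columns of norm at most one such that

$$\|\mathbf z\|\le\kappa\|\mathbf{B_P}\mathbf z\|\qquad\text{for all }\mathbf z\in\mathcal H_S. \tag{2}$$

We call any such $\kappa$ *admissible* for $(S,\mu)$.

### D. A Negative Result

Convex programs with Bernoulli measurements can be far from the benchmark.

**Proposition II.1.** *For all large $s$ there is a fusion frame of $2s^2$ lines in $\mathbb R^{2s}$, spanned by integer vectors with $\operatorname{poly}(s)$ digits, with the following properties.*

1. *$m_*(S)=1$ whenever $|S|\le2s$.*
2. *For every convex $f:\mathcal H\to\mathbb R$ there is an $s$-sparse $\mathbf x$ such that, if $A$ is a Bernoulli matrix with $m\le cs$ rows, then with probability at least $1-e^{-cs}$ the signal $\mathbf x$ is not the unique minimizer of $f(\mathbf z)$ subject to $\mathbf{A_Pz}=\mathbf{A_Px}$.*

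This covers $(L1)$ and all its reweighted or preconditioned versions that are fixed in advance. The proof is in Section V.

## III. Sparse Recovery Using Rescaling

Fix $\mu\in[N]$ and $\varepsilon\in(0,1/2)$, and put

$$L=\ln(8Nd/\varepsilon).$$

For $0\le t\le t_N:=\lceil\log_2N\rceil$, let $\mathcal G_t$ be the partition of $[N]$ into consecutive intervals of length $2^{t_N-t}$, the last of which may be shorter.

**Definition III.1** (Dyadic sign matrix)**.** Let $M=\lceil C_0L^7\rceil$ and $q=\lceil C_0\mu L^6\rceil$, with $C_0$ a sufficiently large universal constant. For each $t$, draw independent Bernoulli matrices $(\xi_{ij})_{i\le M,\,j\le N}$ and $(b_{rg})_{r\le q,\,g\in\mathcal G_t}$. Form the $Mq$ rows

$$(\xi_{ij}\,b_{r,g(j)})_{j=1}^N,\qquad i\le M,\ r\le q,$$

where $g(j)\in\mathcal G_t$ is the interval containing $j$. The rows for all $t$ form a *stage*. A *dyadic sign matrix* consists of $\lfloor\log_2d\rfloor+1$ independent stages.

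This matrix has entries $\pm1$, and its distribution depends only on $N,d,\mu,\varepsilon$. There are at most $2L$ stages and at most $2L$ values of $t$, so the number of rows satisfies

$$m\le C\mu L^{15}. \tag{3}$$

The decoder is built on the following result. It locates a low-dimensional space near all components of a signal from polylogarithmically many random sums.

**Proposition III.2** (Localization)**.** *Let $U_1,\dots,U_N$ be subspaces of $V\subset\mathbb R^d$. Let $u_j\in U_j$ satisfy $\|\mathbf u\|\le R$, and put $D=\sum_{j:u_j\ne0}\dim U_j$. Let*

$$v_i=\sum_j\xi_{ij}u_j+e_i,\qquad i\le M,$$

*where $(\xi_{ij})$ is a Bernoulli matrix and $e_i\in V$ is a function of its $i$-th row with $\|e_i\|\le\eta$.*

*There is a randomized algorithm that receives the $v_i$, the $U_j$ and $R,\eta>0$, and with probability at least $1-e^{-5L}$ returns a subspace $Z\subset V$ with*

$$\dim Z\le C_1L^4D,\qquad \max_j\operatorname{dist}(u_j,Z)\le C_1L\eta .$$

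*Its running time is polynomial in $N$, $d$, $L$ and $\ln(2+R/\eta)$.*

We can now state the main result.

**Theorem III.3.** *Let $W_1,\dots,W_N\subset\mathbb R^d$ be arbitrary subspaces. Let $m_*(S)\le\mu$, and let $\kappa$ be admissible for $(S,\mu)$. Fix $0<\delta\le R$ and $\mathbf x\in\mathcal H_S$ with $\|\mathbf x\|\le R$. Let $A$ be a dyadic sign matrix, so that (3) holds.*

*There is a randomized decoder that is given $\kappa,R,\delta$, but neither $S$ nor $B$, and with probability at least $1-\varepsilon$ computes from $\mathbf y=\mathbf{A_Px}$ a vector*

$$\hat{\mathbf x}\in\mathcal H_S\qquad\text{with}\qquad\|\hat{\mathbf x}-\mathbf x\|\le\delta .$$

*Its running time is polynomial in $N$, $d$, $L$ and $\ln(2\kappa R/\delta)$.*

*The conclusion persists if each $y_i$ is perturbed by a vector of norm at most $\delta(\kappa e^{L^2})^{-CL}$ that depends on $A$ only through its $i$-th row.*

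For subspaces given by integer data, $\kappa$ disappears from the statement.

**Corollary III.4.** *Suppose that each $W_j$ is given by a basis of integer vectors with entries of modulus at most $2^b$, where $b\ge1$. Let $\mathbf x$ have support $S$, with $m_*(S)\le\mu$ and $2^{-b}\le\|x_j\|\le2^b$ for $j\in S$. If $A$ is a dyadic sign matrix, then with probability at least $1-2\varepsilon$ the signal $\mathbf x$ is recovered exactly from $\mathbf{A_Px}$, in time polynomial in $N,d,b,L$.*

By (1), the bound (3) with $\mu=m_*(S)$ is optimal up to the factor $CL^{15}$ for each individual frame and support. In particular, $CL^{15}$ measurements suffice whenever the active subspaces are linearly independent. This includes the $s$-sparse signals in Proposition II.1.

We have not optimized the exponent $15$. We make no claim about uniform recovery, or about matrices with fully independent entries.

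## IV. Proof of the Main Results

We use two known probabilistic inequalities.

*Convex concentration* (Talagrand; see [18, Section 4.2]). If $F$ is convex and $K$-Lipschitz for the Frobenius norm, and $\Xi$ is a Bernoulli matrix, then

$$\mathbb P(|F(\Xi)-\mathbb EF(\Xi)|\ge a)\le Ce^{-ca^2/K^2}. \tag{4}$$

*Matrix Chernoff* [19, Theorem 1.1]. Let $Q_1,\dots,Q_q$ be independent random operators on a Euclidean space of dimension $D'$, with $0\preceq Q_r\preceq KI$ and $\mathbb EQ_r=I$. Then $q^{-1}\sum_rQ_r\succeq I/2$, except with probability $D'e^{-q/(8K)}$.

### A. Two Deterministic Lemmas

Let $U_j\subset V$ have dimension $k_j$, and let $\nu>0$. For a linear map $T:V\to V$, write $T_j$ for its restriction to $U_j$ and set

$$\Pi_j=T_j(T_j^*T_j+\nu^2I)^{-1}T_j^* .$$

This is a regularized projection onto $TU_j$, and $0\preceq\Pi_j\preceq I$. By Cauchy–Schwarz,

$$\langle Tu,v\rangle^2\le(\|Tu\|^2+\nu^2\|u\|^2)\,\langle v,\Pi_jv\rangle\qquad(u\in U_j,\ v\in V). \tag{5}$$

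**Lemma IV.1** (Rescaling)**.** *Let $c_j>0$, put $w=\sum_jc_jk_j$, and let $n\ge1$ be an integer. In at most $n\ln(1+\nu^{-2})$ iterations one can compute a map $T$ with $\|T\|\le1$ and a subspace $Z\subset V$ with $\dim Z<n$ such that*

$$\sum_jc_j\Pi_j\preceq\frac{8w}{n}I,\qquad \operatorname{dist}(v,Z)\le2\|Tv\|\quad(v\in V).$$

*Proof.* If $w=0$, take $T=I$ and $Z=\{0\}$. Otherwise put $\Lambda=8w/n$ and

$$\Phi(T)=\sum_jc_j\ln\det(I+\nu^{-2}T_j^*T_j)-\frac\Lambda2\log_2|\det T| .$$

This potential is nonnegative on invertible contractions, and $\Phi(I)=w\ln(1+\nu^{-2})$. Starting from $T=I$, apply the following two moves as long as possible. Both keep $T$ an invertible contraction.

If a unit vector $v$ satisfies $\sum_jc_j\langle v,\Pi_jv\rangle>\Lambda$, replace $T$ by $(I-\frac12vv^*)T$. The $j$-th determinant is multiplied by $1-\frac34\langle v,\Pi_jv\rangle$, and $|\det T|$ is halved. Thus $\Phi$ drops by at least $\frac34\Lambda-\frac12\Lambda=\Lambda/4$.

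If at least $n$ singular values of $T$ are below $1/2$, double all singular values below $1/2$. The new $T^*T$ is at most four times the old one. Thus $\Phi$ drops by at least $\Lambda n/2-w\ln4\ge2w\ge\Lambda/4$.

The process ends after at most $4\Phi(I)/\Lambda$ moves. Let $Z$ be the span of the right singular vectors whose singular values are below $1/2$. ∎

A *density* is a positive semidefinite operator of trace one. To a list $(j_1,\dots,j_r)$ of indices we associate the density $\rho'=e^H/\operatorname{tr}e^H$, where $H=\Pi_{j_1}+\dots+\Pi_{j_r}$.

**Lemma IV.2** (Short lists)**.** *Given a density $\rho$ on $V$ and $\theta>0$, one can compute a list of length at most $2\theta^{-1}\ln d$ such that*

$$\operatorname{tr}(\rho\Pi_j)\ge\theta\quad\Longrightarrow\quad\operatorname{tr}(\rho'\Pi_j)\ge\theta/4 .$$

*Proof.* Start with the empty list, and append a violating index $j$ as long as one exists. The Golden–Thompson inequality and $e^{\Pi_j}\preceq I+2\Pi_j$ give

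$$\operatorname{tr}e^{H+\Pi_j}\le\operatorname{tr}(e^He^{\Pi_j})\le(1+\theta/2)\operatorname{tr}e^H .$$

After $r$ steps we therefore have $e^{r\theta}\le e^{\operatorname{tr}(\rho H)}\le\operatorname{tr}e^H\le de^{r\theta/2}$. ∎

All choices in these two procedures are made by a fixed deterministic rule.

### B. Proof of Proposition III.2

We repeatedly rescale the space and increase the weights of the subspaces that correlate with the data. The number of steps can far exceed $M$, so the data must be reused. We arrange them in blocks, and select a later block only when it shows noticeably more energy than the earlier ones.

*a) The algorithm:* Put

$$p=\lceil C_2L^6\rceil,\qquad\gamma=\frac1{4L},\qquad\nu=\eta/R .$$

We run one *trial* for each $n=2^h\le d$, in increasing order, and output the first subspace returned. If every trial aborts, we output $V$.

A trial uses $h+1\le2L$ disjoint blocks of $p$ vectors $v_i$, numbered $\ell=0,\dots,h$. These are available when $C_0$ is large enough. Let $\Xi_\ell\in\{\pm1\}^{p\times N}$ contain the signs of block $\ell$, and put

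$$\tau_\ell=n2^{-\ell},\qquad\alpha_\ell=\frac{n}{L\tau_\ell}.$$

For each $\ell$, draw independent thresholds $\theta_{\ell,1},\dots,\theta_{\ell,\tau_\ell}$ uniformly from $\{1/\tau_\ell,2/\tau_\ell,\dots,1\}$. Start with all $c_j=1$ and repeat the following step.

1. Obtain $T$, $Z$ and $\Pi_j$ from Lemma IV.1. For each block compute
$$\sigma_\ell=\Big(\frac1p\sum_{i\in\text{block }\ell}\|Tv_i\|^2\Big)^{1/2}.$$
If $\sigma_h\le200\eta/\gamma$, return $Z$.
2. *Select* the smallest $\ell$ that maximizes $(1-\gamma)^\ell\sigma_\ell$. Define the density and the *scores*
$$\rho=\frac1{p\sigma_\ell^2}\sum_{i\in\text{block }\ell}(Tv_i)(Tv_i)^*,\qquad\beta_j=\operatorname{tr}(\rho\Pi_j)\in[0,1].$$
3. If block $\ell$ is now selected for the $r$-th time, apply Lemma IV.2 with $\theta=\theta_{\ell,r}$. *Flag* the set $J=\{j:\operatorname{tr}(\rho'\Pi_j)\ge\theta/4\}$. For $j\in J$, multiply $c_j$ by $1+\min\{1,\alpha_\ell/k_j\}$.
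4. If $r=\tau_\ell$, abort the trial.

An index with $k_j=0$ is never flagged, and an index with $\beta_j\ge\theta$ always is. A trial has at most $\sum_\ell\tau_\ell<2n$ steps, which gives the stated running time.

We add a subscript $t$ for the step number, and let $\mathcal T_\ell$ be the set of steps that select block $\ell$. We also put

$$s_t=\Big(\sum_j\|T_tu_j\|^2\Big)^{1/2}.$$

*b) Three likely events:* The first event is that at every step

$$|\sigma_{h,t}-s_t|\le s_t/2+\eta . \tag{6}$$

Selecting block $h$ aborts the trial, since $\tau_h=1$. Hence the maps $T_t$ form an initial segment of those produced by a run that ignores block $h$ and the return rule. (For $h=0$ there is only the initial map.) The maps of that run are independent of $\Xi_h$.

For a fixed map $T_t$, the noiseless version of $\sigma_{h,t}$ is a convex, $(s_t/\sqrt p)$-Lipschitz function of $\Xi_h$ with second moment $s_t^2$. By (4) it lies within $s_t/2$ of $s_t$, except with probability $Ce^{-cp}$. Noise changes it by at most $\eta$. A union bound over at most $2n$ steps shows that (6) fails with probability at most $e^{-10L}$.

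The second event is that for every $\ell$

$$\sum_{r\le\tau_\ell}\theta_{\ell,r}^{-1}\le12L\tau_\ell . \tag{7}$$

The variables $(\tau_\ell\theta_{\ell,r})^{-1}$ are independent and lie in $[0,1]$, and their sum has mean at most $1+\ln d\le L$. The exponential of this sum has mean at most $e^{2L}$. So (7) fails with probability at most $e^{-10L}$ for each $\ell$.

Let $f_{j\ell}$ count the steps in $\mathcal T_\ell$ that flag $j$. The third event is that for all $j$ and $\ell$

$$\sum_{t\in\mathcal T_\ell}\beta_{j,t}\le2f_{j\ell}+21L . \tag{8}$$

For $t\in\mathcal T_\ell$, let $\chi_t$ indicate that the current threshold is at most $\beta_{j,t}$. Let $\bar\chi_t$ be its conditional mean given the data and the thresholds used earlier. Then $\bar\chi_t\ge\beta_{j,t}-1/\tau_\ell$, and the conditional mean of $e^{-\chi_t}$ is at most $e^{-\bar\chi_t/2}$. Therefore

$$\mathbb E\exp\sum_{t\in\mathcal T_\ell}(\bar\chi_t/2-\chi_t)\le1 .$$

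Since $\sum\chi_t\le f_{j\ell}$ and $|\mathcal T_\ell|\le\tau_\ell$, Markov's inequality shows that (8) fails with probability at most $e^{-10L}$ for each pair $(j,\ell)$.

From now on we assume (6)–(8). If a trial returns at step $t$, then $s_t\le CL\eta$ by (6), and so $\operatorname{dist}(u_j,Z)\le CL\eta$ for all $j$. If instead step $t$ selects block $\ell$, then (6) and $(1-\gamma)^h\ge1/2$ give

$$\eta\le\frac{\gamma s_t}{100},\qquad\sigma_{\ell,t}\ge\frac{\sigma_{h,t}}2\ge\frac{s_t}5 . \tag{9}$$

If $D=0$, the first trial immediately returns $\{0\}$. It remains to show that for $D\ge1$ a trial with $n\ge C_3L^4D$ is unlikely to abort.

*c) The total scores are bounded:* By Lemma IV.1, a flagged set satisfies

$$\sum_{j\in J}c_j\le\frac4\theta\sum_jc_j\operatorname{tr}(\rho'\Pi_j)\le\frac{32w}{\theta n}.$$

An update raises $w$ by at most $\alpha_\ell\sum_{j\in J}c_j$, so it multiplies $w$ by at most $1+32/(L\tau_\ell\theta)$. By (7), throughout the trial

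$$\ln w\le\ln(Nd)+384(h+1)\le CL .$$

If $k_j\ge1$, then $c_j\le w$. Each flag during $\mathcal T_\ell$ raises $\ln c_j$ by at least $\frac12\min\{1,\alpha_\ell/k_j\}$. This bounds $f_{j\ell}$, and (8) yields

$$\sum_{t\in\mathcal T_\ell}\beta_{j,t}\le C_4L\max\{1,k_j/\alpha_\ell\}. \tag{10}$$

The constant $C_4$ does not depend on $C_2$ or $C_3$.

*d) An abort forces a gap between two blocks:* Suppose that block $\ell$ causes an abort. Write $\mathcal T=\mathcal T_\ell$ and $\tau=\tau_\ell=|\mathcal T|$. By (9),

$$\Sigma:=\sum_{t\in\mathcal T}\frac{\sigma_{\ell,t}}{s_t}\ge\frac\tau5 .$$

Define a seminorm on $\mathbb R^{p\times N}$ by

$$\mathcal N(X)=\sum_{t\in\mathcal T}\frac1{s_t}\Big(\frac1p\sum_i\Big\|\sum_jX_{ij}T_tu_j\Big\|^2\Big)^{1/2}.$$

With $i$ running through block $\ell$, define $G\in\mathbb R^{p\times N}$ by

$$G_{ij}=\sum_{t\in\mathcal T}\frac{\langle T_tu_j,T_tv_i\rangle}{p\,s_t\,\sigma_{\ell,t}} .$$

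Cauchy–Schwarz gives

$$\langle X,G\rangle\le\mathcal N(X)\qquad\text{for all }X. \tag{11}$$

Since $\sum_j\xi_{ij}u_j=v_i-e_i$, we also have

$$\langle\Xi_\ell,G\rangle\ge\sum_{t\in\mathcal T}\frac{\sigma_{\ell,t}-\eta}{s_t}\ge\Sigma-\frac{\gamma\tau}{100}. \tag{12}$$

Next we bound the columns $G_j$ of $G$. Put

$$\pi_{j,t}=(\|T_tu_j\|^2+\nu^2\|u_j\|^2)/s_t^2 .$$

Then $\sum_j\pi_{j,t}\le1+\eta^2/s_t^2\le2$. By (5), the contribution of step $t$ to $G_j$ has norm at most $(\pi_{j,t}\beta_{j,t}/p)^{1/2}$. Hence

$$p\|G_j\|^2\le\Big(\sum_{t\in\mathcal T}\pi_{j,t}\Big)\Big(\sum_{t\in\mathcal T}\beta_{j,t}\Big).$$

For any $X\in\mathbb R^{p\times N}$ write $X=X'+X''$, where $X'$ retains the columns with $k_j\le\alpha_\ell$. Let $\|\cdot\|_1$ be the sum of the moduli of the entries. Columns of $G$ with $u_j=0$ vanish, so (10) and Cauchy–Schwarz give

$$\|G'\|_F^2\le\frac{2C_4L\tau}p,\qquad\|G''\|_1\le\frac{\gamma\tau}{100}. \tag{13}$$

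For the second bound we used

$$\|G''\|_1\le\sum_{j:k_j>\alpha_\ell}\sqrt p\,\|G_j\|\le\Big(\frac{2\tau C_4LD}{\alpha_\ell}\Big)^{1/2}=\tau L\Big(\frac{2C_4D}n\Big)^{1/2},$$

together with $n\ge C_3L^4D$ for a sufficiently large $C_3$.

If $\ell=0$, then $\alpha_0<1$ and $G=G''$. Thus $\langle\Xi_0,G\rangle\le\gamma\tau/100$, which contradicts (12). Hence $\ell\ge1$.

Let $\mathcal K$ be the set of all matrices that satisfy (11) and (13) in place of $G$. It contains zero. Define

$$F(X)=\sup_{Y\in\mathcal K}\langle X,Y'\rangle .$$

This function is convex and $(2C_4L\tau/p)^{1/2}$-Lipschitz. By (12) and (13),

$$F(\Xi_\ell)\ge\Sigma-\frac{2\gamma\tau}{100}.$$

The selection rule gives $\sigma_{\ell-1,t}\le(1-\gamma)\sigma_{\ell,t}$ for $t\in\mathcal T$. Therefore

$$F(\Xi_{\ell-1})\le\mathcal N(\Xi_{\ell-1})+\frac{\gamma\tau}{100}\le(1-\gamma)\Sigma+\frac{2\gamma\tau}{100}.$$

Subtracting, we obtain

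$$F(\Xi_\ell)-F(\Xi_{\ell-1})\ge\gamma\tau/10 . \tag{14}$$

*e) Counting transcripts:* The function $F$ depends on the data, but there are few possibilities for it. Fix $\ell\ge1$. Condition on the thresholds, assumed to satisfy (7), and on $\Xi_0,\dots,\Xi_{\ell-2}$. This fixes the vectors $v_i$ in those blocks, while $\Xi_{\ell-1}$ and $\Xi_\ell$ remain Bernoulli matrices.

For each step that selects a block numbered at least $\ell-1$, record the step number, the block number and the list from Lemma IV.2. This *transcript* determines the run up to the abort, by induction on the step:

- The current weights determine $T$ and the $\Pi_j$.
- At a recorded step, the list and the known threshold determine the flagged set.
- At any other step, the selected block is the smallest maximizer among blocks $0,\dots,\ell-2$, whose data are fixed.

Since $\mathbf u$ is fixed, the transcript therefore determines $F$.

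We have $\sum_{\ell'\ge\ell-1}\tau_{\ell'}\le4\tau$. By (7) and Lemma IV.2, the transcript is a word of length at most $CL^2\tau$. Its alphabet has at most $N+2n(h+1)\le e^{3L}$ letters. So $F$ belongs to a family of at most $\exp(CL^3\tau)$ functions, and this family is fixed by our conditioning.

For each member of the family, $F(\Xi_\ell)$ and $F(\Xi_{\ell-1})$ have the same mean. By (4), the event (14) has probability at most $C\exp(-cp\tau/L^3)$. For large $C_2$, the union over the family has probability at most

$$C\exp(CL^3\tau-cp\tau/L^3)\le e^{-10L}.$$

Summing all failure probabilities over indices, blocks and trials gives at most $e^{-5L}$. Outside these events, no trial with $n\ge C_3L^4D$ aborts. The least power of two with this property is below $2C_3L^4D$, and if it exceeds $d$ then so does this bound. In either case the output has dimension below $2C_3L^4D$. ∎

### C. Halving the Ambient Dimension

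The next lemma separates vectors lying in known subspaces, at the price of discarding a few dimensions.

**Lemma IV.3** (Separation)**.** *Let $Z_g\subset V$ be at most $N$ subspaces of total dimension at most $w$. Let $n\ge1$ be an integer and let $R,\eta>0$. Let $(b_{rg})$ be a Bernoulli matrix with $q\ge CL(1+w/n)$ rows.*

*One can compute a subspace $E\subset V$ with $\dim E<n$ and a linear decoder such that the following holds with probability at least $1-e^{-5L}$. For all $z_g\in Z_g$ with $\|\mathbf z\|\le R$, and all $y_r\in V$ with $\|y_r-\sum_gb_{rg}z_g\|\le\eta$, the output $\hat{\mathbf z}$ satisfies*

$$\max_g\operatorname{dist}(z_g-\hat z_g,E)\le4\eta .$$

*Proof.* Apply Lemma IV.1 to the $Z_g$ with unit weights and $\nu=\eta/R$, and call the resulting subspace $E$. On $\prod_gZ_g$ consider the quadratic forms

$$Q_0(\mathbf z)=\sum_g\|Tz_g\|^2+\nu^2\|\mathbf z\|^2,\qquad Q_r(\mathbf z)=\Big\|\sum_gb_{rg}Tz_g\Big\|^2+\nu^2\|\mathbf z\|^2 .$$

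We have $\mathbb EQ_r=Q_0$, and (5) gives $Q_r\le(1+8w/n)Q_0$. Apply matrix Chernoff in the inner product given by $Q_0$, in dimension at most $Nd$. With the required probability, $\bar Q:=q^{-1}\sum_{r=1}^qQ_r\ge Q_0/2$.

Let $\hat{\mathbf z}$ minimize

$$f(\mathbf z')=\frac1q\sum_r\Big\|T\Big(y_r-\sum_gb_{rg}z'_g\Big)\Big\|^2+\nu^2\|\mathbf z'\|^2 .$$

Then $\bar Q(\mathbf z-\hat{\mathbf z})=f(\mathbf z)-f(\hat{\mathbf z})\le2\eta^2$. Hence $\|T(z_g-\hat z_g)\|\le2\eta$ for every $g$, and Lemma IV.1 gives the claim. ∎

**Lemma IV.4** (Halving)**.** *Let $\dim V=d_0\ge1$. Let $u_j\in U_j\subset V$ satisfy $\|\mathbf u\|\le R$ and*

$$\sum_{j:u_j\ne0}\dim U_j\le\mu d_0 .$$

*Suppose that $\mathbf u$ is measured by one stage, and that each measurement has an error in $V$ of norm at most $\eta$ that is a function of its own row.*

*With probability at least $1-e^{-3L}$ one can compute a subspace $E\subset V$ with $\dim E\le d_0/2$, and vectors $\hat u_j\in V$, such that $\hat u_j=0$ whenever $u_j=0$ and*

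$$\max_j\operatorname{dist}(u_j-\hat u_j,E)\le e^{CL^2}\eta .$$

*The running time is polynomial in $N$, $d$, $L$ and $\ln(2+R/\eta)$.*

*Proof.* We may assume $C_1\ge1$. Put

$$n=\lceil d_0/(4L)\rceil,\qquad w=2C_1L^4\mu d_0,\qquad\eta_t=(9C_1LN)^t\eta .$$

Since $w/n\le8C_1\mu L^5$, the value of $q$ in Definition III.1 is large enough for Lemma IV.3.

We process the depths $t=0,\dots,t_N$ in order. On entering depth $t$ we hold a subspace $E_t\subset V$ and subspaces $Z_g\subset V\ominus E_t$ for $g\in\mathcal G_t$. These depend only on earlier depths. With $P^{(t)}$ the projection onto $V\ominus E_t$, they satisfy

$$\sum_g\dim Z_g\le w,\qquad\operatorname{dist}(P^{(t)}u_j,Z_g)\le\eta_t\quad(j\in g). \tag{15}$$

Initially $E_0=\{0\}$ and $Z_{[N]}=V$.

For $i\le M$ define

$$z_{g,i}=P_{Z_g}\sum_{j\in g}\xi_{ij}P^{(t)}u_j .$$

Then $\|(z_{g,i})_g\|\le\sqrt NR$. After applying $P^{(t)}$, the measurement with index $(i,r)$ differs from $\sum_gb_{rg}z_{g,i}$ by at most $\eta+N\eta_t\le2N\eta_t$.

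Apply Lemma IV.3 in $V\ominus E_t$, using the same decoder for every $i$. Add its subspace to $E_t$ to obtain $E_{t+1}$. The vectors $v_{g,i}=P^{(t+1)}\hat z_{g,i}$ then satisfy

$$v_{g,i}=\sum_{j\in g}\xi_{ij}P^{(t+1)}u_j+e_{g,i},\qquad\|e_{g,i}\|\le8N\eta_t+N\eta_t=9N\eta_t . \tag{16}$$

Condition on the earlier depths and on a matrix $(b_{rg})$ for which Lemma IV.3 holds. Then $E_{t+1}$ is fixed, and $e_{g,i}$ is a function of the $i$-th row of $(\xi_{ij})$ alone.

If $t<t_N$, we may therefore apply Proposition III.2 to each interval $g$. We use the subspaces $P^{(t+1)}U_j$ for $j\in g$ and zero subspaces elsewhere. The outputs have total dimension at most $C_1L^4\mu d_0$. Each interval passes its output to its at most two children in $\mathcal G_{t+1}$, which proves (15) at depth $t+1$.

If $t=t_N$, the intervals are singletons. By (16), the vector $\xi_{1j}v_{\{j\},1}$ lies within $9N\eta_t$ of $P^{(t+1)}u_j$. Let $\hat u_j$ be this vector if its norm exceeds $9N\eta_t$, and zero otherwise. Then $\hat u_j=0$ whenever $u_j=0$. With $E=E_{t_N+1}$,

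$$\operatorname{dist}(u_j-\hat u_j,E)\le18N\eta_{t_N}\le e^{CL^2}\eta,\qquad\dim E\le2L(n-1)\le d_0/2 .$$

There are at most $2L(N+1)\le e^{2L}$ calls to subroutines, and each fails with probability at most $e^{-5L}$. ∎

### D. Proof of Theorem III.3

Let $\eta=\delta(\kappa e^{L^2})^{-C_5L}$, and assume that the measurement errors have norm at most $\eta$. We maintain an estimate $\hat{\mathbf x}\in\mathcal H_S$, a subspace $V$, and known numbers $R'$ and $\Delta\ge\eta$. The residual $\mathbf r=\mathbf x-\hat{\mathbf x}$ will satisfy

$$\|r_j\|\le R',\qquad\operatorname{dist}(r_j,V)\le\Delta\qquad(j\in[N]). \tag{17}$$

Initially $\hat{\mathbf x}=0$, $V=\mathbb R^d$, $R'=R$ and $\Delta=\eta$. As long as $V\ne\{0\}$, we use a new stage to halve its dimension.

*a) A dimension count:* Put $\omega=1/(2\kappa\sqrt N)$. Let $W'_j\subset W_j$ be spanned by the right singular vectors of $P_{V^\perp}|_{W_j}$ with singular value at most $\omega$. We claim that

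$$\sum_{j\in S}\dim W'_j\le\mu\dim V . \tag{18}$$

Otherwise there is a unit vector $\mathbf z\in\prod_{j\in S}W'_j$ for which all $\mu$ components of $\mathbf{B_Pz}$ are orthogonal to $V$. The columns of $B$ have norm at most one, so

$$\|\mathbf{B_Pz}\|\le\sum_j\|P_{V^\perp}z_j\|\le\omega\sqrt N=\frac1{2\kappa}.$$

This contradicts (2).

*b) Using one stage:* Set $U_j=P_VW'_j$ and $u_j=P_VP_{W'_j}r_j$. By (17) and the singular value decomposition, $\|r_j-P_{W'_j}r_j\|\le\Delta/\omega$. Hence $\|r_j-u_j\|\le\Delta+\Delta/\omega$, and

$$P_V\Big(y_i-\sum_ja_{ij}\hat x_j\Big)=\sum_ja_{ij}u_j+\tilde e_i,\qquad\|\tilde e_i\|\le\eta+N\Delta/\omega\le3\kappa N^2\Delta .$$

Given the earlier stages, $\tilde e_i$ is a function of row $i$. Moreover $u_j=0$ outside $S$, and $\|\mathbf u\|\le\sqrt NR'$. By (18), Lemma IV.4 applies. It returns $E$ with $\dim E\le\frac12\dim V$, and vectors $\hat u_j$ vanishing outside $S$, such that

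$$\operatorname{dist}(r_j-\hat u_j,E)\le\zeta:=\kappa e^{CL^2}\Delta .$$

*c) Updating the estimate:* Let $\hat r_j$ minimize

$$f_j(z)=\frac{\operatorname{dist}(z-\hat u_j,E)^2}{\zeta^2}+\frac{\|z\|^2}{R'^2}\qquad\text{over }z\in W_j .$$

Then $\hat r_j=0$ outside $S$. Since $f_j$ is quadratic,

$$\frac{\operatorname{dist}(r_j-\hat r_j,E)^2}{\zeta^2}+\frac{\|r_j-\hat r_j\|^2}{R'^2}=f_j(r_j)-f_j(\hat r_j)\le2 .$$

Thus (17) holds again after replacing $(\hat{\mathbf x},V,R',\Delta)$ by $(\hat{\mathbf x}+\hat{\mathbf r},E,2R',2\zeta)$.

After at most $\lfloor\log_2d\rfloor+1\le2L$ stages we reach $V=\{0\}$. For large $C_5$,

$$\|\mathbf x-\hat{\mathbf x}\|\le\sqrt N\,(2\kappa e^{CL^2})^{2L}\eta\le\delta .$$

The total failure probability is at most $2Le^{-3L}\le\varepsilon$. In every subroutine, the logarithm of the ratio between the signal bound and the error bound is at most $\ln(R/\eta)+CL$. This gives the stated running time. ∎

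### E. Proof of Corollary III.4

We may assume $S\ne\emptyset$. Let $F_j$ be the given basis matrix of $W_j$, and let $D=\dim\mathcal H_S\le Nd$. Since $m_*(S)\le\mu$, some $D\times D$ minor of $(b_{ij}F_j)_{i\le\mu,\,j\in S}$ is a nonzero polynomial of degree at most $D$ in the $b_{ij}$. It is therefore nonzero at some point with coordinates in $\{0,\dots,D\}$.

The corresponding integer submatrix has determinant of modulus at least one and norm at most $D^22^b$. Its least singular value is thus at least $(D^22^b)^{-D}$. We divide $B$ by $D\sqrt\mu$ and use $\|F_j\|\le d2^b$. This shows that $\kappa=(2^bNd)^{CNd}$ is admissible.

Apply Theorem III.3 with this $\kappa$, with $R=\sqrt N2^b$ and with $\delta=2^{-b-1}$. With probability at least $1-\varepsilon$, the output has support exactly $S$.

The distribution of $A$ does not depend on $\delta$. Letting $\delta\to0$ in Theorem III.3 and (1) shows that $\mathbf{A_P}$ is injective on $\mathcal H_S$ with probability at least $1-\varepsilon$. On both events, solving the linear system on $S$ returns $\mathbf x$. ∎

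## V. Proof of the Negative Result

*a) The frame:* Let $d=2s$, and split $N=ds$ indices into groups $I_1,\dots,I_d$ of size $s$. With $\mathrm e_1,\dots,\mathrm e_d$ the standard basis, let $W_j$ be spanned by

$$\varphi_j=\mathrm e_g+\vartheta(1,j,\dots,j^{d-1}),\qquad j\in I_g .$$

The determinant of any $d$ of these vectors is an integer polynomial in $\vartheta$ with coefficients bounded by $2^{\operatorname{poly}(s)}$. Its leading coefficient is a nonzero Vandermonde determinant, so it has no zero in an interval $(0,2^{-\operatorname{poly}(s)}]$. We may therefore choose $\vartheta=2^{-\operatorname{poly}(s)}$ such that any $d$ of the vectors are independent and $\|\varphi_j-\mathrm e_g\|\le s^{-3}$. This proves the first assertion of Proposition II.1.

*b) The signal:* Identify $\mathcal H$ with $\mathbb R^N$ through the vectors $\varphi_j$, and let

$$\mathcal B=\Big\{z:\sum_g\|z_{I_g}\|\le1\Big\}.$$

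The convex function $f$ attains its maximum over $\mathcal B$ at an extreme point $x$. This is a unit vector supported on one group $I_{g_0}$, so it is $s$-sparse.

Let $A_g$ be the submatrix of $A$ with columns in $I_g$. By [20, Theorem 5.39], the least singular value of $A_g^*$ is at least $\sqrt s-C\sqrt m-a$, except with probability $2e^{-ca^2}$. Combining this with (4), we find that for $m\le cs$, with probability at least $1-e^{-cs}$,

$$\sigma_{\min}(A_g^*)\ge\sqrt s/2\quad\text{for all }g,\qquad\|A_{g_0}x_{I_{g_0}}\|\le\sqrt s/8 .$$

*c) A competitor:* In these coordinates $\mathbf{A_P}=\Psi+\Psi'$, where $\Psi z=(A_gz_{I_g})_{g\le d}$ and $\|\Psi'\|\le\sqrt{mN}\,s^{-3}\le2s^{-3/2}$. For large $s$, the map $\mathbf{A_P}$ therefore has a right inverse of norm at most one.

Let $z'$ be the solution of $\Psi z'=\Psi x$ of least norm. It is supported on $I_{g_0}$, and it satisfies $\|z'\|\le1/4$ and $\|x-z'\|\le1$. Hence there is $z''$ with

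$$\mathbf{A_P}z''=\mathbf{A_P}(x-z')=\Psi'(x-z'),\qquad\sum_g\|z''_{I_g}\|\le\sqrt d\cdot2s^{-3/2}\le\tfrac14 .$$

The vector $z=z'+z''$ has the same measurements as $x$ and lies in $\frac12\mathcal B$. Thus $z\ne x$ and $f(z)\le f(x)$. ∎

## References

[1] U. Ayaz and H. Rauhut, "Sparse recovery with fusion frames via RIP," in *Proc. SampTA*, 2013.

[2] P. Boufounos, G. Kutyniok, and H. Rauhut, "Sparse recovery from combined fusion frame measurements," *IEEE Trans. Inform. Theory*, vol. 57, no. 6, 2011.

[3] U. Ayaz, S. Dirksen, and H. Rauhut, "Uniform recovery of fusion frame structured sparse signals," *Appl. Comput. Harmon. Anal.*, vol. 41, no. 2, 2016.

[4] U. Ayaz, "Sparse recovery of fusion frame structured signals," arXiv:1804.02079, 2018.

[5] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, no. 2, 1995.

[6] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "On the power of preconditioning in sparse linear regression," in *Proc. FOCS*, 2021.

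[7] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[8] Y. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inform. Theory*, vol. 56, no. 1, 2010.

[9] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC: Revisiting the link between compressive sensing and array signal processing," *IEEE Trans. Inform. Theory*, vol. 58, no. 1, 2012.

[10] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, vol. 65, no. 4, 2002.

[11] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, "Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling," *Geom. Funct. Anal.*, vol. 28, 2018.

[12] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.

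[13] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, no. 2, 1995.

[14] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan, "Point location and active learning: Learning halfspaces almost optimally," in *Proc. FOCS*, 2020.

[15] M. K. Warmuth, "Winnowing subspaces," in *Proc. ICML*, 2007.

[16] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *Proc. NIPS*, 2015.

[17] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *J. Algorithms*, vol. 55, no. 1, 2005.

[18] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, no. 4, 2012.

[20] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.
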